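\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}

\newcommand{\head}[1]{\smallbreak\noindent\textup{\textbf{#1}}\ \ \ignorespaces}
\newcommand{\qed}{\unskip\nobreak\hfill$\blacksquare$\par\smallskip}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\T}{{\intercal}}
\newcommand{\barf}{\bar f}
\newcommand{\haf}{\hat f}
\newcommand{\err}{\tilde\theta}
\newcommand{\uQ}{\underline{Q}}
\newcommand{\Lyap}{\mathcal{V}}
\newcommand{\ZPR}{Z^{\mathsf{PR}}}
\newcommand{\SPR}{\Sigma^{\mathsf{PR}}}
\newcommand{\dto}{\stackrel{\mathrm{d}}{\longrightarrow}}

\title{A One-Step Lyapunov Proof of Convergence for Q-Learning\\
in Partially Observed Optimal Stopping}
\author{Claude}
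\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cooper and Meyn proposed a Q-learning algorithm for optimal stopping of a hidden
Markov chain. Their main theorem asserts almost sure convergence, identifies part
of the limit, and gives a central limit theorem with optimal covariance for the
averaged estimates. Its proof rests on the ODE method for stochastic approximation
with unbounded Markovian noise. This paper gives a direct proof.

\head{$\bullet$} A single one-step drift inequality yields both almost sure
convergence and the fourth-moment rate, under the original hypotheses. No
differential equation or division of time into blocks is used.

\head{$\bullet$} The limit theory for averaging follows from one summation by parts.

\head{$\bullet$} The original assertion on averaging omits a smoothness hypothesis,
and is false without one. It is proved here under a condition at the limit point
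alone, and an example shows that the exponent in this condition is sharp.
\end{abstract}

\section{Introduction}

The aim of this paper is a short and complete proof of the main theorem of Cooper
and Meyn \cite[Prop.~2.1]{CM}, which underlies their approach to quickest change
detection. Their algorithm is a stochastic approximation (SA) recursion
\begin{equation}
\theta_{n+1}=\theta_n+\alpha_{n+1}f(\theta_n,\xi_{n+1}),\qquad n\ge0,
\label{e:SA}
\end{equation}
in which the noise $\xi_{n+1}$ is built from a Markov chain $\Phi$ on a general
state space.

The difficulty is that the Lipschitz constant of $f(\,\cdot\,,\xi)$ is unbounded in
$\xi$, and the iterates are not projected. The error in a Taylor expansion over one
step is therefore not uniformly small. Its size is $r_nv(\Phi_n)$, where $r_n$ is of
second order in the step-size and $v$ may be unbounded. The idea used here is to add
\emph{this error term itself} to the Lyapunov function:
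\begin{equation}
\Lyap_n=|y_n|^4+K\,r_n\,v(\Phi_n),
\label{e:Lyap}
\end{equation}
where $y_n$ is the parameter error, corrected by a solution of Poisson's equation.
The drift condition on $\Phi$ halves the second term in conditional mean at each
step, up to a multiple of $r_n$. For large $K$ this decrease pays for the Taylor
error.

\head{Contributions}

\head{$\bullet$} Proposition~\ref{t:Q} is the theorem of \cite{CM}. The only outside
results in its proof are textbook facts on Markov chains and martingales, recalled
at the start of Section~\ref{s:proof}. No theorem on SA or optimal stopping is
invoked.

\head{$\bullet$} Parts (a) and (b) are obtained exactly as in \cite{CM}. Part (c)
cannot be, since Proposition~\ref{t:bad} is a counterexample to the statement
printed there. The averaging theorem on which that statement relies assumes that the
mean vector field has a globally Lipschitz Jacobian \cite[(A5a) and Thm.~5]{BCDKM},
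and this does not follow from the hypotheses of \cite{CM}. We obtain every conclusion
of (c) under the weaker condition \eqref{e:S} below, along with a version that needs
no smoothness.

\head{$\bullet$} The same proof covers the undiscounted problem
(Proposition~\ref{t:one}).

\head{Literature}
The proof in \cite{CM} obtains stability of the mean flow from Tsitsiklis and Van Roy
\cite{TVR}, transfers the drift and small set conditions to an enlarged chain, and
then applies the theory of Borkar, Chen, Devraj, Kontoyiannis and Meyn \cite{BCDKM}.
Most of the work lies in this last reference. It compares the iterates with two ODEs
over blocks of time, bounds exponential moments over each block, and proves $L_4$
bounds first for the iterates and then for the normalized error. Blocks are also used
in the extension \cite{LM}, and in the treatment of linear SA in \cite{DMNSW}. The
device of weighting a power of the parameter by a drift function of the chain is taken
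from \cite{BCDKM,LM}. Those papers allow more general mean flows; the argument here
uses the monotonicity in Lemma~\ref{t:mono}, which adapts the $L_2$ contraction
argument of \cite{TVR}.

The noise decomposition is due to M\'etivier and Priouret \cite{MP}, and perturbed
Lyapunov functions are classical \cite{KY}. Among recent one-step analyses, that of
Haque and Maguluri \cite{HaMa} projects the iterates when the noise is unbounded.
Closest in form to \eqref{e:Lyap} is the Poisson-corrected function of Liu, Xie and
Zhang \cite{LXZ}, in which residual terms are controlled by a deterministic term
$K\alpha_n^2$. To our knowledge, the new step is the use of the random term
$Kr_nv(\Phi_n)$ in this role.

The treatment of averaging follows Polyak and Juditsky \cite{PJ}, who also match a
H\"older condition at the root to the step-size. The comparison of covariance matrices
is standard \cite{BMP}. Lack of smoothness is known to bias constant step-size
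Q-learning \cite{ZHCX} and to spoil averaged stochastic gradient descent \cite{ROOT}.
Proposition~\ref{t:bad} produces the same effect within the hypotheses of \cite{CM}.

\head{Organization}
Section~\ref{s:model} presents the algorithm and the results, and
Section~\ref{s:proof} proves the main theorem. Open questions are in the Conclusions.
The Appendix concerns condition \eqref{e:S}, and is not needed for the main proof.

\section{Optimal stopping with partial observations}
\label{s:model}

Let $\Phi$ be a Markov chain with transition kernel $P$ on a Polish space $\X$.
Action $0$ (continue) costs $c_\circ(x)$, action $1$ (stop) costs $c_\bullet(x)$, and
the discount factor is $\gamma\in(0,1)$. Decisions are based on a surrogate
information state $g(\Phi_n)$.

The basis is \emph{separable}, in the block form
$\psi(s,u)=[(1-u)\psi^{(0)}(s);\,u\psi^{(1)}(s)]$ adopted in \cite{CM}. For
$\theta=[\theta^0;\theta^1]\in\RR^{d_0}\times\RR^{d_1}=\RR^d$, write
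\[
\varphi^j=\psi^{(j)}\circ g,\qquad Q_j^\theta=(\theta^j)^\T\varphi^j,\qquad
\uQ^\theta=\min\{Q^\theta_0,Q^\theta_1\}.
\]

\head{Q-learning and stochastic approximation}
Given a binary training input $\{U_n\}$, the algorithm is \eqref{e:SA} with
$\xi_{n+1}=(\Phi_n,U_n,\Phi_{n+1})$ and $f=[f^0;f^1]$, where
\begin{equation}
\begin{aligned}
f^0(\theta,x,u,x')&=(1-u)\,\varphi^0(x)
   \big[c_\circ(x)-Q_0^\theta(x)+\gamma\,\uQ^\theta(x')\big],\\
f^1(\theta,x,u,x')&=u\,\varphi^1(x)\big[c_\bullet(x)-Q_1^\theta(x)\big].
\end{aligned}
\label{e:f}
\end{equation}
Put $G=\max\{\|\varphi^0\|^2+c_\circ^2,\ \|\varphi^1\|^2+c_\bullet^2\}$ and
$L_{n+1}=1+G(\Phi_n)+G(\Phi_{n+1})$. From \eqref{e:f},
\begin{equation}
\|f(0,\xi_{n+1})\|\le L_{n+1},\qquad
\|f(\theta,\xi_{n+1})-f(\theta',\xi_{n+1})\|\le 2L_{n+1}\|\theta-\theta'\|.
\label{e:Lip}
\end{equation}

A set is \emph{small} if $P^m(x,\cdot)\ge\varepsilon\nu$ for all of its points $x$,
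for some $m\ge1$, $\varepsilon>0$ and probability measure $\nu$. Under the assumptions
below, $\Phi$ has a unique invariant probability measure $\varpi$, and
$\varpi(G)<\infty$ (Lemma~\ref{t:v}). The mean vector field
$\barf(\theta)=\E_\varpi[f(\theta,\xi_1)]$ is then Lipschitz. Denote
$p_j=\Prob\{U_0=j\}$ and $R_{(j)}=\varpi(\varphi^j(\varphi^j)^\T)$. For a root
$\theta^*$ of $\barf$, let $\err_n=\theta_n-\theta^*$ and
$\Delta_k=f(\theta^*,\xi_{k+1})$, and define
\[
\ZPR_n=\frac1{\sqrt n}\sum_{k=1}^n\err_k,\qquad
\bar Z_n=\frac1{\sqrt n}\sum_{k=1}^n\barf(\theta_k),\qquad
\Sigma_\Delta=\sum_{k=-\infty}^{\infty}\E_\varpi[\Delta_0\Delta_k^\T].
\]
Thus $\ZPR_n$ is the error of the Polyak--Ruppert average, multiplied by $\sqrt n$.

\begin{proposition}[Conditions for convergence]
\label{t:Q}
Assume the following.

\head{$\circ$} $\alpha_n=\min\{\alpha_0,n^{-\rho}\}$ for $n\ge1$, where $\alpha_0>0$
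and $1/2<\rho\le1$.

\head{$\circ$} $\{U_n\}$ is i.i.d., and independent of $\Phi$.

\head{$\circ$} There are $V\colon\X\to[0,\infty)$, $W\colon\X\to[1,\infty)$ and $b>0$
such that
\begin{equation}
Pe^V\le e^{V-W+b}.
\tag{DV3}\label{e:DV3}
\end{equation}
Each nonempty sublevel set of $W$ is small, and $V$ is bounded on it.

\head{$\circ$} $G=o(W)$, meaning that $\sup_x G(x)/\max\{t,W(x)\}\to0$ as
$t\to\infty$.

\head{$\circ$} The autocorrelation matrix $R=\mathrm{diag}(p_0R_{(0)},p_1R_{(1)})$ of
the separable basis has full rank.

\smallskip\noindent
Then $\barf$ has a unique root $\theta^*$, and the following hold for every initial
condition $(\theta_0,\Phi_0)$.

\head{(a)} $\theta_n\to\theta^*$ almost surely.

\head{(b)} $\theta^{*1}=R_{(1)}^{-1}\varpi(\varphi^1c_\bullet)$, so that
$Q_1^{\theta^*}$ is the projection in $L_2(\varpi)$ of $c_\bullet$ onto the span of
the entries of $\varphi^1$.

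\head{(c)} Let $\alpha_n=n^{-\rho}$ with $1/2<\rho<1$. Then
$\E\|\err_n\|^4=O(\alpha_n^2)$, and
\begin{equation}
\bar Z_n\dto N(0,\Sigma_\Delta),\qquad \E[\bar Z_n\bar Z_n^\T]\to\Sigma_\Delta .
\label{e:barZ}
\end{equation}
Suppose also that for some matrix $A$,
\begin{equation}
\barf(\theta^*+z)=Az+o(\|z\|^{1/\rho}),\qquad z\to0.
\tag{S}\label{e:S}
\end{equation}
Then $A$ is invertible, and with $\SPR=A^{-1}\Sigma_\Delta(A^{-1})^\T$,
\begin{equation}
\ZPR_n\dto N(0,\SPR),\qquad \E[\ZPR_n(\ZPR_n)^\T]\to\SPR .
\label{e:PR}
\end{equation}
The matrix $\SPR$ is minimal in the sense of Chung, Polyak and Ruppert.
\end{proposition}

Minimality has its usual meaning. For a matrix gain $H$ such that $A_H=HA+\frac12I$ is
Hurwitz, the asymptotic covariance associated with step-size $H/n$ is the solution
$\Sigma_H$ of
\begin{equation}
A_H\Sigma_H+\Sigma_HA_H^\T+H\Sigma_\Delta H^\T=0 .
\label{e:gain}
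\end{equation}
The claim is that $\Sigma_H\ge\SPR$, with equality when $H=-A^{-1}$.

A derivative at $\theta^*$ is needed even to define $\SPR$. Condition \eqref{e:S}
holds if the Jacobian is Lipschitz near $\theta^*$, because $1/\rho<2$. It also holds
if near-ties between the two actions are rare (Lemma~\ref{t:margin}).

The proposition is proved in Section~\ref{s:proof}. Apart from \eqref{e:Lip} and the
formula in (b), the structure of Q-learning enters only through the next lemma.

\begin{lemma}
\label{t:mono}
Under the assumptions of Proposition~\ref{t:Q}, there are $\mu>0$ and an inner product
on $\RR^d$, with norm $|\cdot|$, such that
\begin{equation}
\langle\theta-\theta',\barf(\theta)-\barf(\theta')\rangle\le-\mu|\theta-\theta'|^2,
\qquad\theta,\theta'\in\RR^d.
\label{e:mono}
\end{equation}
Consequently, $\barf$ has a unique root.
\end{lemma}

\head{Proof}
The rank assumption gives $p_j>0$ and $R_{(j)}>0$. Take
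\[
|z|^2=\frac{\|z^0\|^2}{p_0}+\frac{\|z^1\|^2}{(1-\gamma)p_1}.
\]
Let $q_j=Q_j^\theta-Q_j^{\theta'}$, so that
$|\uQ^\theta-\uQ^{\theta'}|\le|q_0|+|q_1|$ pointwise. Write $\|\cdot\|_\varpi$ for the
norm in $L_2(\varpi)$. By stationarity and Cauchy--Schwarz, the left side of
\eqref{e:mono} is
\begin{equation}
\begin{aligned}
-\|q_0\|_\varpi^2&+\E_\varpi\big[\gamma\,q_0(\Phi_0)\,
   (\uQ^\theta-\uQ^{\theta'})(\Phi_1)\big]-\frac{\|q_1\|_\varpi^2}{1-\gamma}\\
&\le-(1-\gamma)\|q_0\|_\varpi^2+\|q_0\|_\varpi\|q_1\|_\varpi
   -\frac{\|q_1\|_\varpi^2}{1-\gamma}
\le-\frac{1-\gamma}2\big(\|q_0\|_\varpi^2+\|q_1\|_\varpi^2\big).
\end{aligned}
\label{e:CS}
\end{equation}
Since each $R_{(j)}$ is positive definite, \eqref{e:mono} follows. As $\barf$ is
Lipschitz, \eqref{e:mono} makes $\theta\mapsto\theta+t\barf(\theta)$ a strict
contraction for small $t>0$. Its fixed point is the unique root.
\qed

The next result, proved in the Appendix, shows that \eqref{e:S} cannot be dropped, and
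that its $o$ cannot be replaced by $O$.

\begin{proposition}[Potential for failure of averaging]
\label{t:bad}
Let $\gamma\in(0,1)$, $\rho\in(1/2,1)$ and $0<\eta\le1/\rho-1$. There is an example
with $\alpha_n=n^{-\rho}$ that satisfies the five assumptions of
Proposition~\ref{t:Q}, in which $\barf(\theta^*+z)=Az+O(\|z\|^{1+\eta})$ and
\eqref{e:PR} fails. If $\eta<1/\rho-1$, then $\E\|\ZPR_n\|^2\to\infty$.
\end{proposition}

For the undiscounted problem it is convenient to let the discount depend on the state.

\begin{proposition}[Convergence without discounting]
\label{t:one}
Replace $\gamma$ in \eqref{e:f} by a measurable function $\gamma(x)\in[0,1]$.
Proposition~\ref{t:Q} remains true if either $\varpi(\gamma)<1$, or the span
$\mathcal H\subset L_2(\varpi)$ of the entries of $\varphi^0$ contains no nonzero
constant.
\end{proposition}

\head{Proof}
Only Lemma~\ref{t:mono} uses $\gamma<1$. At each point,
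$\uQ^\theta-\uQ^{\theta'}$ is a convex combination of $q_0$ and $q_1$. The expectation
in \eqref{e:CS} is therefore at most
$\beta\|q_0\|_\varpi^2+\|q_0\|_\varpi\|q_1\|_\varpi$, where
\[
\beta=\max\big\{\E_\varpi\big[\gamma(\Phi_0)\,(q(\Phi_0)q(\Phi_1))_+\big]:
q\in\mathcal H,\ \|q\|_\varpi=1\big\}.
\]
If $\beta<1$, the lemma follows with $1-\beta$ in place of $1-\gamma$. Now
$(st)_+\le(s^2+t^2)/2$, with equality only if $s=t$. Hence $\beta\le1$, and $\beta=1$
requires $q(\Phi_0)=q(\Phi_1)$ a.s.\ for a maximizer $q$. By the law of large numbers
in (T1) below, $q$ is then constant. This gives $\varpi(\gamma)=\beta=1$, so both
alternatives fail.
\qed

The choice $\gamma(x)=\mathbf 1\{x\notin\X_r\}$, with $\varpi(\X_r)>0$, gives the
regenerative temporal difference of \cite[Prop.~3.2]{CM}. For $\gamma\equiv1$, it
suffices that the mean conditional covariance of $\varphi^0(\Phi_1)$ given $\Phi_0$
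has full rank. The rank condition in \cite[Prop.~2.4]{CM} also counts the randomness
of the input, and the Appendix shows that it is not sufficient.

\section{Convergence of Q-learning}
\label{s:proof}

\head{Summary of general theory}
We use the almost sure convergence of nonnegative supermartingales, and two further
facts.

\head{(T1)} \emph{Harris' ergodic theorem} \cite{HM}, \cite[Chs.~16--17]{MT}.
Suppose that $u\colon\X\to[1,\infty)$ has small or empty sublevel sets, and that
$Pu-u/2$ is bounded above. Then there is a unique invariant probability measure
$\varpi$, and $\varpi(u)<\infty$. There are $C<\infty$ and $\lambda\in(0,1)$ such that
$|P^kF-\varpi(F)|\le C\lambda^ku$ for all $k\ge0$ whenever $|F|\le u$. For
$F\in L_1(\varpi)$, we have $n^{-1}\sum_{k=1}^nF(\Phi_k)\to\varpi(F)$ a.s.\ from every
initial state.

\head{(T2)} \emph{Martingale central limit theorem} \cite[Cor.~3.1]{HH}.
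Let $\{M_k\}$ be a martingale difference sequence in $\RR^d$, bounded in $L_4$. If the
averages of its conditional covariance matrices converge a.s.\ to a constant $\Sigma$,
then $n^{-1/2}\sum_{k=1}^nM_k\dto N(0,\Sigma)$.

\smallskip
The assumptions of Proposition~\ref{t:Q} are in force throughout this section. We write
$\E_n$ for expectation given $\Phi_0,\dots,\Phi_n,U_0,\dots,U_{n-1}$, which determine
$\theta_n$. The letter $C$ denotes a deterministic constant, independent of $n$, whose
value may change from line to line.

\subsection{Drift function and noise decomposition}

Define
\[
v=e^{V+b-W/2},\qquad w=v^{1/4},\qquad v_n=v(\Phi_n),\qquad w_n=w(\Phi_n).
\]
Subtracting $W/2$ in the exponent leaves room for the Lipschitz constant at both ends
of a transition.

\begin{lemma}
\label{t:v}
For each $\varepsilon>0$ there is $C_\varepsilon<\infty$ such that
\begin{equation}
\E_n[L_{n+1}^4v_{n+1}]\le\varepsilon v_n+C_\varepsilon .
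\label{e:v}
\end{equation}
Moreover, \textup{(T1)} applies to both $v$ and $w$, $\sup_n\E[v_n]<\infty$, and
$G\le Cw$.
\end{lemma}

\head{Proof}
The left side of \eqref{e:DV3} is at least $1$. Hence $W\le V+b$ and $v\ge e^{W/2}$,
so the sublevel sets of $v$ and $w$ are small or empty. Since $G\le CW$, we have
$G\le Cw$ and $L_{n+1}^4\le C\exp\big(W(\Phi_n)/4+W(\Phi_{n+1})/2\big)$. Then
\eqref{e:DV3} gives
\[
\E_n[L_{n+1}^4v_{n+1}]\le Ce^{W(\Phi_n)/4}\,Pe^V(\Phi_n)\le Ce^{-W(\Phi_n)/4}\,v_n .
\]
The factor $Ce^{-W/4}$ exceeds $\varepsilon$ only on a sublevel set of $W$, where $v$
is bounded. This proves \eqref{e:v}. In particular $Pv\le v/16+C$, which bounds
$\E[v_n]$, and gives $Pw\le w/2+C$ by Jensen's inequality.
\qed

From now on $\RR^d$ carries the inner product of Lemma~\ref{t:mono}. Set
\[
a_n=\alpha_{n+1}(1+|\err_n|),\qquad B_{n+1}=w_n+L_{n+1}w_{n+1}\ge1 .
\]
By \eqref{e:Lip} and \eqref{e:v},
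\begin{equation}
|\theta_{n+1}-\theta_n|\le CL_{n+1}a_n,\qquad \E_n[B_{n+1}^4]\le Cv_n .
\label{e:step}
\end{equation}

Let $F_\theta(x)=\E[f(\theta,\xi_1)\mid\Phi_0=x]$, whose mean under $\varpi$ is
$\barf(\theta)$. Since $\E_n[L_{n+1}]\le Cw_n$ by \eqref{e:v}, we have
$|F_{\theta^*}|\le Cw$ and $|F_\theta-F_{\theta'}|\le Cw|\theta-\theta'|$. By (T1), the
series $\haf_\theta=\sum_{k\ge0}[P^kF_\theta-\barf(\theta)]$ converges, and
\begin{equation}
\haf_\theta-P\haf_\theta=F_\theta-\barf(\theta),\qquad
|\haf_{\theta^*}|\le Cw,\qquad
|\haf_\theta-\haf_{\theta'}|\le Cw|\theta-\theta'| .
\label{e:fish}
\end{equation}
Define the corrected error and the martingale noise by
\[
y_n=\err_n+\alpha_{n+1}\haf_{\theta_n}(\Phi_n),\qquad
M_{n+1}(\theta)=f(\theta,\xi_{n+1})-\barf(\theta)
   +\haf_\theta(\Phi_{n+1})-\haf_\theta(\Phi_n),
\]
and write $M^*_{n+1}=M_{n+1}(\theta^*)$. From \eqref{e:Lip} and \eqref{e:fish} we have
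$\E_n[M_{n+1}(\theta)]=0$ and
\begin{equation}
|y_n-\err_n|\le Ca_nw_n,\qquad |M^*_{n+1}|\le CB_{n+1},\qquad
|M_{n+1}(\theta_n)-M_{n+1}^*|\le CB_{n+1}|\err_n| .
\label{e:M}
\end{equation}

\begin{lemma}
\label{t:dec}
The corrected error satisfies
\begin{equation}
y_{n+1}-y_n=\alpha_{n+1}\big[\barf(\theta_n)+M_{n+1}(\theta_n)+\Upsilon_{n+1}\big],
\qquad |\Upsilon_{n+1}|\le Ca_nB_{n+1}.
\label{e:dec}
\end{equation}
In particular, $|y_{n+1}-y_n|\le Ca_nB_{n+1}$.
\end{lemma}

\head{Proof}
The identity holds with
$\Upsilon_{n+1}=(\alpha_{n+2}/\alpha_{n+1})\haf_{\theta_{n+1}}(\Phi_{n+1})
-\haf_{\theta_n}(\Phi_{n+1})$. Since $\alpha_n$ is nonincreasing and $n\alpha_n$ is
nondecreasing, $0\le1-\alpha_{n+2}/\alpha_{n+1}\le1/(n+2)\le C\alpha_{n+1}$. Hence
\eqref{e:fish} gives $|\Upsilon_{n+1}|\le Cw_{n+1}(|\theta_{n+1}-\theta_n|+a_n)$. The
two bounds now follow from \eqref{e:step} and \eqref{e:M}.
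\qed

\subsection{One-step drift inequality}

The remaining term in \eqref{e:Lyap} is
\[
r_n=a_n^2\,(|\err_n|+a_n)^2 .
\]

\begin{lemma}
\label{t:drift}
There are constants $K>0$, $\delta\in(0,1)$ and $n_0$ for which
$\Lyap_n=|y_n|^4+Kr_nv_n$ is integrable, $|\err_n|^4\le C\Lyap_n$, and
\begin{equation}
\E_n[\Lyap_{n+1}]\le(1-\delta\alpha_{n+1})\Lyap_n+C\alpha_{n+1}^3,\qquad n\ge n_0 .
\label{e:drift}
\end{equation}
\end{lemma}

\head{Proof}
Write $\alpha=\alpha_{n+1}$, and recall that $\alpha\le1$.

\head{1. The first term.}
By the mean value theorem, $|y_{n+1}|^4-|y_n|^4=4\langle|z|^2z,\,y_{n+1}-y_n\rangle$
for some $z$ on the segment joining $y_n$ and $y_{n+1}$. By \eqref{e:M} and
Lemma~\ref{t:dec}, $|z-\err_n|\le Ca_nB_{n+1}$. Therefore
\[
\big|\,|z|^2z-|\err_n|^2\err_n\big|\le3\max\{|z|,|\err_n|\}^2\,|z-\err_n|
\le Ca_n(|\err_n|+a_n)^2B_{n+1}^3,
\]
and so
\[
|y_{n+1}|^4\le|y_n|^4+4|\err_n|^2\langle\err_n,y_{n+1}-y_n\rangle+Cr_nB_{n+1}^4 .
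\]
Substitute \eqref{e:dec} and apply $\E_n$. The martingale term vanishes. The term in
$\Upsilon_{n+1}$ contributes at most $C\alpha|\err_n|^3a_nw_n\le Cr_nv_n$, because
$\alpha|\err_n|\le a_n$. With \eqref{e:mono} and \eqref{e:step} we obtain, for a
constant $C_1$,
\begin{equation}
\E_n|y_{n+1}|^4\le|y_n|^4-4\mu\alpha|\err_n|^4+C_1r_nv_n .
\label{e:first}
\end{equation}

\head{2. The second term.}
By \eqref{e:step}, $|\err_{n+1}|\le|\err_n|+CL_{n+1}a_n$, and hence
$a_{n+1}\le CL_{n+1}a_n$. It follows that $r_{n+1}\le CL_{n+1}^4r_n$. This crude bound
is enough, since $\varepsilon$ in \eqref{e:v} is arbitrary:
\begin{equation}
\E_n[r_{n+1}v_{n+1}]\le\tfrac12r_nv_n+Cr_n .
\label{e:second}
\end{equation}

\head{3. The sum.}
Take $K=2C_1+2$. Then \eqref{e:first} and \eqref{e:second} give
\[
\E_n[\Lyap_{n+1}]\le\Lyap_n-4\mu\alpha|\err_n|^4-r_nv_n+Cr_n .
\]
The last term is free of $v_n$. For any $\varepsilon>0$, the inequality
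$\alpha|\err_n|^2\le\varepsilon|\err_n|^4+\alpha^2/\varepsilon$ yields
\[
r_n\le C\alpha^2\big(|\err_n|^4+|\err_n|^2+\alpha^2\big)
\le C(\alpha+\varepsilon)\,\alpha|\err_n|^4+C(1+1/\varepsilon)\,\alpha^3 .
\]
Choosing $\varepsilon$ small and $n_0$ large, we conclude that
\[
\E_n[\Lyap_{n+1}]\le\Lyap_n-\alpha\big(\mu|\err_n|^4+r_nv_n\big)+C\alpha^3,
\qquad n\ge n_0.
\]
By \eqref{e:M}, $|y_n-\err_n|^4\le Ca_n^4v_n\le Cr_nv_n$. Thus $\Lyap_n$ lies between
two positive constant multiples of $|\err_n|^4+r_nv_n$, which proves both
inequalities. Finally, $r_nv_n$ is integrable by \eqref{e:second} and induction, and
$|\err_n|^4\le r_n/\alpha^2$. Hence $\Lyap_n$ is integrable.
\qed

\subsection{Proof of Proposition~\ref{t:Q}}

\head{Parts (a) and (b)}
By \eqref{e:drift}, $\Lyap_n+C\sum_{k>n}\alpha_k^3$ is a nonnegative supermartingale
for $n\ge n_0$, so $\Lyap_n$ converges a.s. Taking expectations in \eqref{e:drift} and
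summing gives $\E\sum_n\alpha_{n+1}\Lyap_n<\infty$. Since $\sum_n\alpha_n=\infty$, the
limit is zero, and (a) follows. Part (b) is the second block of the equation
$\barf(\theta^*)=0$, which reads $R_{(1)}\theta^{*1}=\varpi(\varphi^1c_\bullet)$.

\head{Part (c)}
Write $\|X\|_p=(\E|X|^p)^{1/p}$.

\head{1. Moments.}
Since $\rho<1$, we have $\alpha_n^2-\alpha_{n+1}^2=o(\alpha_{n+1}^3)$. Thus for all
large $n$,
\[
(1-\delta\alpha_{n+1})\alpha_n^2\le\alpha_{n+1}^2-\tfrac12\delta\alpha_{n+1}^3 .
\]
By \eqref{e:drift}, a bound $\E[\Lyap_n]\le C'\alpha_n^2$ with $C'\ge2C/\delta$ then
passes from $n$ to $n+1$. Consequently,
\begin{equation}
\|\err_n\|_4+\|y_n\|_4\le Cn^{-\rho/2},\qquad n\ge1.
\label{e:rate}
\end{equation}
Also $\|a_n\|_4\le Cn^{-\rho}$, and $\|B_{n+1}\|_4\le C$ by \eqref{e:step} and
Lemma~\ref{t:v}.

\head{2. Summation by parts.}
Dividing \eqref{e:dec} by the step-size and summing gives
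\[
\begin{aligned}
\sum_{k=1}^n\big[\barf(\theta_k)+M^*_{k+1}\big]
={}&\frac{y_{n+1}}{\alpha_{n+1}}-\frac{y_1}{\alpha_1}
   -\sum_{k=1}^n\Big(\frac1{\alpha_{k+1}}-\frac1{\alpha_k}\Big)y_k\\
&-\sum_{k=1}^n\big[M_{k+1}(\theta_k)-M^*_{k+1}\big]-\sum_{k=1}^n\Upsilon_{k+1}.
\end{aligned}
\]
We bound the right side in $L_2$. Its first line is $O(n^{\rho/2})$ by \eqref{e:rate},
since $1/\alpha_{k+1}-1/\alpha_k\le k^{\rho-1}$. The next sum has orthogonal terms of
norm at most $C\|B_{k+1}\|_4\|\err_k\|_4$, so it is $O(n^{(1-\rho)/2})$. The last sum
has terms of norm at most $C\|B_{k+1}\|_4\|a_k\|_4$, so it is $O(n^{1-\rho})$. All
three exponents are below $1/2$, and hence
\begin{equation}
\bar Z_n+\frac1{\sqrt n}\sum_{k=1}^nM^*_{k+1}\longrightarrow0\quad\text{in }L_2 .
\label{e:couple}
\end{equation}

\head{3. The martingale.}
The sequence $\{M_k^*\}$ is bounded in $L_4$. Its conditional covariance has the form
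$\E_k[M^*_{k+1}(M^*_{k+1})^\T]=\Gamma(\Phi_k)$, with $\|\Gamma\|\le Cv$. By (T1), the
average $n^{-1}\sum_{k=1}^n\Gamma(\Phi_k)$ converges a.s.\ to $\varpi(\Gamma)$, and so
does its expectation. Thus (T2) and \eqref{e:couple} give \eqref{e:barZ} with
covariance $\varpi(\Gamma)$.

To identify this matrix, work in steady state. For $k\ge1$ we have
$|\E_1[\Delta_k]|=|P^{k-1}F_{\theta^*}(\Phi_1)|\le C\lambda^kw_1$. The series
$\Sigma_\Delta$ therefore converges absolutely, and it equals
$\lim_nn^{-1}\mathrm{Cov}(\sum_{k=1}^n\Delta_k)$. The sum
$\sum_{k=1}^n(M^*_{k+1}-\Delta_k)$ telescopes, so it is bounded in $L_2$. Hence
$\Sigma_\Delta=\varpi(\Gamma)$.

\head{4. Linearization.}
Now assume \eqref{e:S}. Then \eqref{e:mono} gives $\langle z,Az\rangle\le-\mu|z|^2$, so
$A$ is invertible. The remainder $\mathcal E(z)=\barf(\theta^*+z)-Az$ satisfies
$|\mathcal E(z)|\le C|z|$ everywhere. Together with \eqref{e:S}, this gives
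$|\mathcal E(z)|\le\varepsilon|z|^{1/\rho}+C_\varepsilon|z|^2$ for every
$\varepsilon>0$. By \eqref{e:rate},
\[
\|\mathcal E(\err_k)\|_2\le\varepsilon\|\err_k\|_4^{1/\rho}+C_\varepsilon\|\err_k\|_4^2
\le C\big(\varepsilon k^{-1/2}+C_\varepsilon k^{-\rho}\big).
\]
Hence $\|\mathcal E(\err_k)\|_2=o(k^{-1/2})$, and
$\bar Z_n-A\ZPR_n=n^{-1/2}\sum_{k=1}^n\mathcal E(\err_k)\to0$ in $L_2$. So
\eqref{e:PR} follows from \eqref{e:barZ}.

\head{5. Minimality.}
Put $D=\Sigma_H-\SPR$ and $J=(H+A^{-1})\Sigma_\Delta(H+A^{-1})^\T$. Substitution in
\eqref{e:gain} gives $A_HD+DA_H^\T+J=0$. Therefore
$D=\int_0^\infty e^{tA_H}Je^{tA_H^\T}\,dt\ge0$, with equality when $H=-A^{-1}$.
\qed

\section{Conclusions}

The theorem has been reduced to the monotonicity bound \eqref{e:mono}, the drift bound
\eqref{e:v}, and the Lyapunov function \eqref{e:Lyap} that joins them. Two questions
are left open.

\head{$\bullet$} The proof of Proposition~\ref{t:Q} uses $G=o(W)$ only in
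Lemma~\ref{t:v}, where $G\le Ce^{W/16}$ would do. What is the fastest growth for which
the fourth-moment rate survives?

\head{$\bullet$} The failure in Proposition~\ref{t:bad} is a failure of the mean. Is
differentiability at $\theta^*$ enough for a central limit theorem for
$\ZPR_n-\E[\ZPR_n]$?

\appendix
\section{Appendices}

\subsection{A sufficient condition for smoothness}

\begin{lemma}
\label{t:margin}
Under the assumptions of Proposition~\ref{t:Q}, let
$h=Q_0^{\theta^*}-Q_1^{\theta^*}$. If $\varpi(|h|^{-\eta})<\infty$ for some
$\eta>1/\rho-1$, then \eqref{e:S} holds.
\end{lemma}

This covers a finite chain without ties. It also covers any model in which
$h(\Phi_0)$ has a bounded density in steady state, on taking $1/\rho-1<\eta<1$.

\head{Proof}
In \eqref{e:f}, replace $\uQ^\theta(x')$ by $Q^\theta_j(x')$ with
$j=\mathbf 1\{h(x')\ge0\}$. The resulting mean vector field is affine and vanishes at
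$\theta^*$, so it equals $Az$ at $\theta=\theta^*+z$ for some matrix $A$. The
replacement changes $\uQ^\theta(\Phi_1)$ only if $|h(\Phi_1)|\le CL_1|z|$, and then by
at most $CL_1|z|$. For $1/\rho-1<\eta'<\eta$ it follows that
\[
|\barf(\theta^*+z)-Az|
\le C|z|\,\E_\varpi\big[L_1^2\,\mathbf 1\{|h(\Phi_1)|\le CL_1|z|\}\big]
\le C|z|^{1+\eta'}\,\E_\varpi\big[L_1^{2+\eta'}|h(\Phi_1)|^{-\eta'}\big].
\]
All moments of $L_1$ are finite, because $G\le CW$ and
$\varpi(e^{W/2})\le\varpi(v)<\infty$. The last expectation is thus finite by H\"older's
inequality.
\qed

\subsection{Counterexamples}

\head{Proof of Proposition~\ref{t:bad}}

\head{1. The model.}
Let $\Phi_k=(S_k,N_k)$ be i.i.d.\ on $[-1,1]\times\{-1,1\}$, with independent symmetric
coordinates and $\Prob\{|S_k|\le s\}=s^\eta$ for $0\le s\le1$. Then
\[
m(t):=\E[\min\{t,S_1\}]=m(0)+\tfrac12t-\kappa(t),\qquad
\kappa(t)=\tfrac12\int_0^{|t|}\min\{s^\eta,1\}\,ds .
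\]
Take $p_0=p_1=1/2$, and for $x=(s,\nu)$ let
\[
g(x)=s,\qquad \varphi^0(x)=1,\qquad \varphi^1(x)=c_\bullet(x)=s,\qquad
c_\circ(x)=\nu-\gamma m(0).
\]
The state space is small and $G$ is bounded, so the five assumptions hold with $V=0$
and $W=b=1$. We have $\barf^1(\theta)=\frac12\E[S_1^2](1-\theta^1)$ and, for
$\theta^1>0$,
\begin{equation}
2\barf^0(\theta)=-(1-\gamma/2)\theta^0+\gamma m(0)(\theta^1-1)
-\gamma\theta^1\kappa(\theta^0/\theta^1).
\label{e:ex}
\end{equation}
Hence $\theta^*=(0;1)$, and the remainder in the linearization is
$O(\|z\|^{1+\eta})$. Start from $\theta_0=\theta^*$. Then $\theta_k=(t_k;1)$ for all
$k$, where
\[
t_{k+1}=t_k+\alpha_{k+1}(1-U_k)\big[N_k-t_k+\gamma\min\{t_k,S_{k+1}\}-\gamma m(0)\big].
\]

\head{2. Fluctuations of the iterates.}
For $k\ge1$, the triple $(U_k,N_k,S_{k+1})$ is independent of $t_k$. Given $t_k$, the
mean of $t_{k+1}$ is $t_k+\alpha_{k+1}\barf^0(\theta_k)$, and its variance is at least
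$\alpha_{k+1}^2/2$ because of $N_k$. Since $0\le m'\le1$, we have
$|\barf^0(\theta_k)|\le|t_k|/2$. Therefore
\[
\E[t_{k+1}^2]\ge(1-\alpha_{k+1})\E[t_k^2]+\tfrac12\alpha_{k+1}^2 ,
\]
and induction gives $\E[t_k^2]\ge\alpha_k/4$ for $k\ge2$. Also
$\E[t_k^4]\le C\alpha_k^2$ by \eqref{e:rate}, which did not use \eqref{e:S}. By the
Paley--Zygmund inequality, $\Prob\{t_k^2\ge\alpha_k/8\}$ is bounded away from zero.
Thus $\E[\kappa(t_k)]\ge c\,k^{-\rho(1+\eta)/2}$ for some $c>0$ and all $k\ge2$.

\head{3. Bias of the average.}
By \eqref{e:couple}, which also did not use \eqref{e:S}, $\E[\bar Z_n]\to0$. In view of
\eqref{e:ex}, there is $c'>0$ such that
\[
\frac{1-\gamma/2}{\sqrt n}\sum_{k=1}^n\E[t_k]
=-\frac\gamma{\sqrt n}\sum_{k=1}^n\E[\kappa(t_k)]+o(1)
\le-c'\,n^{[1-\rho(1+\eta)]/2}+o(1).
\]
The exponent is nonnegative, so $\E[\ZPR_n]$ does not tend to zero. But \eqref{e:PR}
would imply $\E[\ZPR_n]\to0$, by uniform integrability. If $\eta<1/\rho-1$, the
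exponent is positive and $\E\|\ZPR_n\|^2\to\infty$.
\qed

\head{The rank condition without discounting}
Keep the chain, input and basis above, but take $\gamma=1$ and $c_\circ\equiv-1$. The
covariance of $\psi(S_{k+1},U_{k+1})$ given $\Phi_k$ is
$\mathrm{diag}(\frac14,\frac12\E[S_1^2])$, so the rank condition of
\cite[Prop.~2.4]{CM} holds. However, \eqref{e:f} gives
$\theta^0_{k+1}\le\theta^0_k-\alpha_{k+1}(1-U_k)$, and hence $\theta_k^0\to-\infty$
a.s. This is why Proposition~\ref{t:one} excludes constants from $\mathcal H$ when
$\gamma\equiv1$.

\end{document}
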